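\documentclass[11pt]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Epi}{Epi}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{A Short Proof of the Surrogate Regret Theorem for\\
Classification with Label-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{scott10} bounds the cost-sensitive regret of a binary classifier in
terms of its regret under an arbitrary surrogate loss, and shows that the
bound can be inverted exactly when the loss is calibrated. We give a short,
self-contained proof of this theorem, with the same transfer function and no
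added assumption on the loss. Earlier arguments first prove that optimal
conditional risks are continuous, by way of concavity and a separate analysis
at the boundary. We replace that development by a termwise comparison of two
weighted sums, valid in the interior and at the boundary alike. The same
comparison shows that calibration implies uniform calibration for any finite
number of labels.
\end{abstract}

\section{Introduction}

A binary classifier predicts $Y\in\{-1,1\}$ from $X$ through the sign of a
real-valued function $f$. Suppose a false positive costs $\alpha\in(0,1)$ and
a false negative costs $1-\alpha$, and let $R_\alpha(f)$ be the expected cost.
Learning algorithms usually minimize a more tractable quantity, the risk
$R_L(f)$ of a surrogate loss $L$. The substitution is justified by a surrogate
regret bound
\begin{equation}
\label{eqn:bound}
\psi(R_\alpha(f)-R_\alpha^*)\le R_L(f)-R_L^*,
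\end{equation}
where stars denote optimal risks, provided $\psi$ is invertible.

\citet{bartlett06} construct such a $\psi$ for margin losses and equal costs.
\citet[Theorem 1]{scott10} does so for all losses and all $\alpha$, and proves
that $\psi$ is invertible if and only if $L$ is $\alpha$-classification
calibrated; see also \citet{scott12}. An analogue for fairness-aware risks was
recently given by \citet{song26}.

The inequality (\ref{eqn:bound}) is an application of Jensen's inequality. The
work lies in showing that calibration makes $\psi$ invertible. Calibration
says that, at each class probability $\eta\ne\alpha$, scores of the wrong sign
are suboptimal by a positive gap, and one must exclude gaps that tend to zero
while $\eta$ stays away from $\alpha$. \citeauthor{bartlett06} and
\citeauthor{scott10} write the gap as a difference of two concave functions,
prove both continuous with the help of Theorems 10.1 and 10.2 of
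\citet{rock70}, and then examine the convex hull of an epigraph.

\citet{zhang04} treats multiclass problems by combining continuity of the
optimal conditional risk with compactness of the simplex. This approach is
continued by \citet{tewari07} and \citet{ramaswamy16}. \citet{steinwart07}
develops a general theory around the required property, which he calls uniform
calibration. Both \citeauthor{zhang04} and \citeauthor{steinwart07} show that
a uniformly positive gap has a positive convex envelope.

Our proof removes the analysis of optimal conditional risks. Fix a class
probability $p$ and a factor $\lambda\in(0,1)$. When $p$ is moved slightly,
each label keeps at least a fraction $\lambda$ of its probability. Losses are
nonnegative, so every score keeps at least that fraction of its conditional
risk. Hence a single score that beats all wrong scores by a positive amount at
$p$ continues to do so near $p$. This direct comparison is the contribution of
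the paper. The theorem is Scott's, the use of Jensen's inequality follows
\citeauthor{bartlett06}, and the passage through compactness and a uniform gap
follows \citeauthor{zhang04} and \citeauthor{steinwart07}. No result of these
papers is assumed.

Section \ref{sec:bnd} states and proves the theorem. Section \ref{sec:cal},
which is not needed for the proof, applies the same ideas to calibration
functions. Section \ref{sec:disc} compares the argument with earlier ones. A
standard measurability fact is proved in the appendix.

\section{Surrogate Losses and Regret Bounds}
\label{sec:bnd}

We work in the setting of \citet{scott10}. The pair $(X,Y)$ takes values in
$\sX\times\{-1,1\}$ and has law $P$, and $\eta(x):=P(Y=1\mid X=x)$. The letter
$\eta$ also stands for a generic point of $[0,1]$. Decision functions range
over the class $\sF$ of measurable maps $\sX\to\reals$, and $\sign(0):=-1$.

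By a loss we mean any measurable $L:\{-1,1\}\times\reals\to[0,\infty)$. Its
partial losses are $L_y:=L(y,\cdot)$, its risk is $R_L(f):=E[L(Y,f(X))]$, and
$R_L^*:=\inf_{f\in\sF}R_L(f)$. The quantities $R_\alpha(f)$ and $R_\alpha^*$
are those associated with
$$
U_\alpha(y,t):=(1-\alpha)\ind{y=1,\;t\le0}+\alpha\ind{y=-1,\;t>0}.
$$
The conditional risk and its optimal value are
$$
C_L(\eta,t):=\eta L_1(t)+(1-\eta)L_{-1}(t),\qquad
C_L^*(\eta):=\inf_{t\in\reals}C_L(\eta,t).
$$
They satisfy the usual identity (see Lemma \ref{lem:meas})
\begin{equation}
\label{eqn:regret}
R_L(f)-R_L^*=E_X[C_L(\eta(X),f(X))-C_L^*(\eta(X))].
\end{equation}

\subsection{$\alpha$-classification calibration}

Fix $L$ and $\alpha\in(0,1)$. The best conditional risk among scores of the
wrong sign, and its gap from the optimum, are
$$
C_L^-(\eta):=\inf_{t:\,t(\eta-\alpha)\le0}C_L(\eta,t),\qquad
H(\eta):=C_L^-(\eta)-C_L^*(\eta).
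$$
The function $H$ is finite and nonnegative, and $H(\alpha)=0$.

\begin{defn}
The loss $L$ is {\em $\alpha$-classification calibrated} ($\alpha$-CC) when
$H$ is positive on $[0,1]\setminus\{\alpha\}$.
\end{defn}

Put $B:=\max(\alpha,1-\alpha)$ and, for $\eps\in[0,B]$,
$$
\nu(\eps):=\min_{\eta\in[0,1]:\,|\eta-\alpha|=\eps}H(\eta).
$$
The transfer function is the biconjugate $\psi:=\nu^{**}$, defined by
$\Epi\psi=\overline{\co\Epi\nu}$. In other words, $\psi$ is the largest
convex, lower semi-continuous function on $[0,B]$ lying below $\nu$. In
particular $0\le\psi\le\nu$, so $\psi(0)=0$ and
\begin{equation}
\label{eqn:psiH}
\psi(|\eta-\alpha|)\le H(\eta)\qquad\text{for all }\eta\in[0,1].
\end{equation}
Our $H$, $\nu$ and $\psi$ are Scott's $H_{L,\alpha}$, $\nu_{L,\alpha}$ and
$\psi_{L,\alpha}$.

\subsection{The regret bound and its invertibility}

\begin{thm}[\citealp{scott10}]
\label{thm:main}
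For every loss $L$ and every $\alpha\in(0,1)$ the following hold.
\begin{description}
\item[1.] Every distribution $P$ and every $f\in\sF$ satisfy
$$
\psi(R_\alpha(f)-R_\alpha^*)\le R_L(f)-R_L^*.
$$
\item[2.] Invertibility of $\psi$ is equivalent to $L$ being $\alpha$-CC. In
that case $\psi$ is a continuous, strictly increasing bijection of $[0,B]$
onto $[0,\psi(B)]$.
\end{description}
\end{thm}

\begin{proof}
{\bf 1.} The predictions $-1$ and $1$ have conditional costs $(1-\alpha)\eta$
and $\alpha(1-\eta)$, whose difference is $\eta-\alpha$. Hence
$R_\alpha(f)-R_\alpha^*=E_X[r(\eta(X),f(X))]$, where
$$
r(\eta,t):=\ind{\sign(t)\ne\sign(\eta-\alpha)}\,|\eta-\alpha|.
$$
We have $\psi(r(\eta,t))\le C_L(\eta,t)-C_L^*(\eta)$. This is trivial if
$r(\eta,t)=0$, and otherwise $t(\eta-\alpha)\le0$ and it follows from
(\ref{eqn:psiH}). By Jensen's inequality and (\ref{eqn:regret}),
$$
\psi(R_\alpha(f)-R_\alpha^*)\le E_X[\psi(r(\eta(X),f(X)))]\le R_L(f)-R_L^*.
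$$

{\bf 2.} If $\psi$ is injective, it vanishes only at $0$, and $L$ is
$\alpha$-CC by (\ref{eqn:psiH}).

Conversely, let $L$ be $\alpha$-CC and take $p\in[0,1]\setminus\{\alpha\}$.
Since $C_L^-(p)>C_L^*(p)$, there are $s\in\reals$, $\lambda\in(0,1)$ and $m>0$
with $\lambda C_L^-(p)>C_L(p,s)+m$. Every $\eta\in[0,1]$ close enough to $p$
lies on the same side of $\alpha$ as $p$ and satisfies
$$
\eta\ge\lambda p,\qquad 1-\eta\ge\lambda(1-p),\qquad
\lambda C_L^-(p)>C_L(\eta,s)+m,
$$
because each of these inequalities is affine in $\eta$ and either is strict at
$p$ or holds on all of $[0,1]$. As $L\ge0$, the first two give
$C_L(\eta,t)\ge\lambda C_L(p,t)$ for every $t$. The infima defining
$C_L^-(\eta)$ and $C_L^-(p)$ run over the same half-line, so
\begin{equation}
\label{eqn:key}
C_L^-(\eta)\;\ge\;\lambda C_L^-(p)\;>\;C_L(\eta,s)+m\;\ge\;C_L^*(\eta)+m.
\end{equation}
Thus $H>m$ on a neighborhood of $p$ in $[0,1]$.

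Given $\eps\in(0,B]$, cover the compact set
$\{\eta\in[0,1]:|\eta-\alpha|\ge\eps/2\}$ by finitely many such neighborhoods,
and let $\delta>0$ be the least of their constants $m$. Then $\nu\ge\delta$ on
$[\eps/2,B]$. Since $\nu\ge0$ and $B<1$, the line $u\mapsto\delta(u-\eps/2)$
lies below $\nu$ on $[0,B]$, and therefore below $\psi$. Hence
$\psi(\eps)\ge\delta\eps/2>0$.

Convexity now gives $\psi(u)\le(u/\eps)\psi(\eps)<\psi(\eps)$ for
$0\le u<\eps$, so $\psi$ is strictly increasing. It is lower semi-continuous
by definition. It is upper semi-continuous because, on either side of a point,
its graph lies below the chord from that point to the end of the graph. So
$\psi$ is continuous and maps $[0,B]$ onto $[0,\psi(B)]$.
\end{proof}

For an $\alpha$-CC loss, $R_L(f)-R_L^*<\psi(\eps)$ therefore forces
$R_\alpha(f)-R_\alpha^*<\eps$, so consistency transfers from $R_L$ to
$R_\alpha$. The case $\alpha=\frac12$, where $2R_\alpha(f)$ is the probability
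of error, covers cost-insensitive classification and in particular the margin
losses of \citet{bartlett06}.

\section{Calibration Functions}
\label{sec:cal}

Following \citet{steinwart07}, \citet{scott10} derives a second regret bound
from the function
$$
\mu(\eps):=\inf_{\eps\le\eps'\le B}\nu(\eps').
$$
His Theorem 9 identifies the two bounds by means of the lower semi-continuity
of $\nu$ and a lemma on epigraphs. Neither is needed here either.

\begin{thm}
For every loss $L$ and every $\alpha\in(0,1)$, $\mu^{**}=\psi$.
\end{thm}

\begin{proof}
Being convex, nonnegative and zero at $0$, $\psi$ is nondecreasing. So
$\psi(\eps)\le\psi(\eps')\le\nu(\eps')$ whenever $\eps\le\eps'$, which gives
$\psi\le\mu\le\nu$. Take biconjugates.
\end{proof}

The comparison (\ref{eqn:key}) does not depend on there being two labels. Let
$\sY$ be a finite set of labels, $\Delta$ the simplex of distributions on
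$\sY$, and $T$ any nonempty set of predictions. For
$L:\sY\times T\to[0,\infty)$ and $p\in\Delta$, write
$$
C_L(p,t):=\sum_{y\in\sY}p_yL(y,t),\qquad
D_L(p,t):=C_L(p,t)-\inf_{s\in T}C_L(p,s).
$$
Given a target loss $U:\sY\times T\to[0,1]$, Steinwart's calibration function
is
$$
\delta(\eps,p):=\inf\{D_L(p,t):t\in T,\ D_U(p,t)\ge\eps\},
$$
with $\inf\emptyset=\infty$.

\begin{thm}
\label{thm:unif}
If $\delta(\eps,p)>0$ for all $\eps>0$ and $p\in\Delta$, then
$\inf_{p\in\Delta}\delta(\eps,p)>0$ for all $\eps>0$.
\end{thm}

Results of this type are known; see \citet{zhang04}, \citet{tewari07} and
\citet{ramaswamy16}, and \citet{calauzenes13} for ranking. With $U=U_\alpha$,
it says that Steinwart's pointwise and uniform notions of calibration agree.
Theorem 7 of \citet{scott10} obtains this when the partial losses are
continuous at $0$.

\begin{proof}
Fix $\eps$ and $p$, and let $c:=\inf\{C_L(p,t):D_U(p,t)\ge\eps/2\}$, possibly
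infinite. Since $\delta(\eps/2,p)>0$, there are $s\in T$, $\lambda\in(0,1)$
and $m>0$ with $\lambda c>C_L(p,s)+m$. Every $q\in\Delta$ close enough to $p$
satisfies
$$
\|q-p\|_1\le\eps/4,\qquad q_y\ge\lambda p_y\ \text{ for all }y,\qquad
\lambda c>C_L(q,s)+m.
$$
As $0\le U\le1$, we have $|D_U(q,t)-D_U(p,t)|\le2\|q-p\|_1$. So
$D_U(q,t)\ge\eps$ implies $D_U(p,t)\ge\eps/2$, and then
$$
C_L(q,t)\ge\lambda C_L(p,t)\ge\lambda c>C_L(q,s)+m.
$$
Thus $\delta(\eps,\cdot)\ge m$ on a neighborhood of $p$, and finitely many
such neighborhoods cover $\Delta$.
\end{proof}

\section{Discussion}
\label{sec:disc}

To pass from calibration to positivity of $\psi$, \citet{scott10}, extending
\citet{bartlett06}, relies on the following facts.
\begin{description}
\item[(a)] $C_L^*$ is concave, and $C_L^-$ is concave on each side of
$\alpha$.
\item[(b)] Concave functions are continuous at interior points
\citep[Theorem 10.1]{rock70}.
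\item[(c)] $C_L^*$ and $C_L^-$ are lower semi-continuous at $0$ and $1$
\citep[Theorem 10.2]{rock70}, and upper semi-continuous there by a further
argument.
\item[(d)] $\nu$ is lower semi-continuous, including at
$\min(\alpha,1-\alpha)$, where it may jump.
\item[(e)] The convex hull of $\Epi\nu$ is closed.
\end{description}
The envelope arguments of \citet{zhang04} and \citet{steinwart07} allow one to
bypass (d) and (e), as the straight line does in our proof. The resulting
route, the shortest we know how to assemble from earlier work, still obtains
its uniform gap from (a)--(c). The proof above uses none of the five facts.
The chain (\ref{eqn:key}) takes the place of (a)--(c), and treats both sides
of $\alpha$ and both endpoints at once.

The inequalities $\eta\ge\lambda p$ and $1-\eta\ge\lambda(1-p)$ say that
$\eta$ is a mixture giving weight $\lambda$ to $p$. Writing nearby points as
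such mixtures is a classical device, which also underlies Theorem 10.2 of
\citet{rock70}. Applied directly to a nonnegative loss, it becomes a termwise
inequality, and it yields the one-sided estimate on $H$ that the theorem
needs.

This estimate is strictly weaker than continuity, as one sees by allowing
infinite losses, with $0\cdot\infty=0$. Take $\alpha=\frac12$ and
$L(y,t)=1+\max(0,1-yt)$, except that $L_1(2)=0$ and $L_{-1}(2)=\infty$. Then
$C_L^*(\eta)=1+2\min(\eta,1-\eta)$ for $\eta<1$, while $C_L^*(1)=0$ and
$C_L^-(\eta)=2$ for $\eta\ne\frac12$. Both $C_L^*$ and $H$ are discontinuous
at $1$, yet the derivation of (\ref{eqn:key}) goes through with
$s=\sign(p-\frac12)$. Besides nonnegativity, it requires only that the one
score $s$ have finite partial losses.

\appendix

\section{Measurability}

Identity (\ref{eqn:regret}) is standard, and \citet{scott10} refers to
\citet{steinwart07} for the measurability questions behind it. Since
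$R_L(f)=E_X[C_L(\eta(X),f(X))]$ by conditioning on $X$, it follows from the
next lemma, which we include for completeness.

\begin{lemma}
\label{lem:meas}
The function $C_L^*$ is bounded and Borel, and $R_L^*=E_X[C_L^*(\eta(X))]$.
\end{lemma}

\begin{proof}
Clearly $0\le C_L^*\le\max(L_1(0),L_{-1}(0))$. Every subset of $\reals^2$ is
separable, so there are $t_1,t_2,\ldots$ for which the pairs
$(L_1(t_k),L_{-1}(t_k))$ are dense in $\{(L_1(t),L_{-1}(t)):t\in\reals\}$.
Then $C_L^*=\inf_kC_L(\cdot,t_k)$, which is Borel. Given $\tau>0$, set
$g(x):=t_k$ for the first $k$ with $C_L(\eta(x),t_k)<C_L^*(\eta(x))+\tau$.
This $g$ is measurable, and $R_L^*\le R_L(g)\le E_X[C_L^*(\eta(X))]+\tau$. Let
$\tau\to0$. The reverse inequality follows from $C_L(\eta,t)\ge C_L^*(\eta)$.
\end{proof}

\end{document}
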